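\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\fin{\hfill $\lhd$}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\sQ}{{\mathsf Q}}
\newcommand{\sR}{{\mathsf R}}
\newcommand{\e}{{\rm e}}

\title{A Noise-Splitting Proof of the Gramian Condition for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawano and Cao showed that Gaussian output noise makes the initial state and input of a discrete-time linear system \emph{differentially private}, over a finite horizon and for Euclidean adjacency, if the maximum eigenvalue of a noise-weighted \emph{input observability Gramian} is below an explicit threshold. In this paper, we give a short, self-contained proof of their theorem with the same threshold. The eigenvalue condition allows a scalar component to be split off from the noise, and the theorem then follows by comparing two fixed densities on the real line. No multivariate density, change of coordinates, or distribution of the privacy loss is needed. Since the splitting also works for singular covariance matrices, the same argument recovers the exact privacy condition and the guarantees for input noise and for stable dynamic controllers.
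\end{abstract}

\section{Introduction}
Networked control systems publish signals from which the behavior of their users can be inferred. Differential privacy~\cite{DMNS,DKMMN} limits such inference by requiring that similar data lead to similar distributions of the published signal, and it was brought to dynamical systems in~\cite{NP}. Kawano and Cao~\cite{KC} related it to input observability. Their main theorem~\cite[Theorem~2.6]{KC} certifies the privacy of a linear system with correlated Gaussian output noise by one eigenvalue of a Gramian. Their analysis of input noise and their controller design both rest on this theorem.

To prove it, we read the eigenvalue condition as a statement about what the noise contains. Let $d$ be the difference between the outputs generated by two adjacent data. The condition implies that the noise contains an independent component $\xi d$, where $\xi$ is a scalar Gaussian variable whose variance depends only on the required privacy level. Changing the data then amounts to replacing $\xi$ by $\xi+1$. Thus every system, covariance matrix and adjacent pair leads to the same scalar problem, and the threshold in the theorem is the constant that solves it.

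There are several earlier routes to results of this type. The shortest one that we know computes the tail of the privacy loss, i.e., of the log-ratio of two multivariate densities~\cite[Theorem~3]{NP}. It is the argument invoked in~\cite{KC,SIK}; see also~\cite{HRW} for general covariance matrices. Another route rotates isotropic noise so that only one coordinate matters~\cite[Appendix~A]{HR}, \cite[Appendix~A]{DR}, and correlated noise is reached by a linear transformation~\cite{NTZ}. Exact conditions are obtained from two privacy loss variables in~\cite{BW}, from hypothesis testing in~\cite{DRS}, and, for singular noise and a different adjacency relation, in~\cite{RWYS}.

The ideas that we combine also have precedents. Passing from one Gaussian experiment to another by adding independent noise is classical~\cite{HT}, and simulating a mechanism on a fixed pair of data from one noisy bit is central to~\cite{KOV}. Privacy conditions are written as lower bounds on the covariance matrix in~\cite[Theorem~10]{SIK} and~\cite[Algorithm~1]{RWYS}, where they serve for noise design after privacy has been proved by other means. Our final density comparison is the scalar case of the one in~\cite{NP}. The contribution here is the proof obtained by starting from the covariance bound, which makes the multivariate calculation unnecessary.

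Section~\ref{s:analysis} proves the theorem, compares the proof with existing ones, and derives two consequences. Section~\ref{s:control} treats dynamic controllers, and Section~\ref{s:conclusion} concludes. The proof of the main theorem is complete at the end of Section~\ref{s:output}.

{\bf Notations:} We write $[a;b]$ for stacked vectors, $|a|_2$ for the Euclidean norm, and $|a|_P:=(a^\top Pa)^{1/2}$ for $P\succ0$. For symmetric matrices, $P\succeq P'$ means that $P-P'$ is positive semidefinite, and $\lambda_{\max}$, $\lambda_{\min}$ are the extreme eigenvalues. For $\Sigma\succeq0$, possibly singular, $\cN(\mu,\Sigma)$ is the Gaussian distribution with mean $\mu$ and covariance $\Sigma$. Recall that a sum of independent Gaussian vectors is Gaussian, and that the means and covariances add. Let $\sQ(s):=\bP(Z>s)$ for $Z\sim\cN(0,1)$. For $\varepsilon>0$ and $0<\delta<1$, the constant
\begin{align*}
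\sR=\sR(\varepsilon,\delta):=\frac{\sQ^{-1}(\delta)+\sqrt{(\sQ^{-1}(\delta))^2+2\varepsilon}}{2\varepsilon}
\end{align*}
is the positive root of the quadratic equation
\begin{align}
\varepsilon\sR^2-\tfrac12=\sR\,\sQ^{-1}(\delta).\label{root}
\end{align}

\section{Differential Privacy Analysis}\label{s:analysis}
The object of this section is the system
\begin{align}
\left\{\begin{array}{l}
x(t+1)=Ax(t)+Bu(t),\quad x(0)=x_0,\\
y(t)=Cx(t)+Du(t),
\end{array}\right.\label{sys}
\end{align}
with $x(t)\in\bR^n$, $u(t)\in\bR^m$ and $y(t)\in\bR^q$. Neither stability nor observability is assumed. Fix a finite horizon $t\ge0$, and let $U_t:=[u(0);\cdots;u(t)]$ and $Y_t:=[y(0);\cdots;y(t)]$. Then
\begin{align*}
Y_t=M_t[x_0;U_t],\qquad M_t:=\begin{bmatrix}O_t&N_t\end{bmatrix},
\end{align*}
where $O_t:=[C;CA;\cdots;CA^t]$, and $N_t$ is the block lower triangular Toeplitz matrix with first block column $[D;CB;\cdots;CA^{t-1}B]$.

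\subsection{Privacy Under Output Noise}\label{s:output}
The \emph{Gaussian mechanism} publishes
\begin{align}
Y_{w,t}=Y_t+W_t,\qquad W_t\sim\cN(\mu,\Sigma),\label{mech}
\end{align}
where $\mu$ and $\Sigma$ do not depend on the private data $(x_0,U_t)$. We use the notion of privacy in~\cite[Definitions~2.3 and~2.4]{KC}.

\begin{defn}
Let $c>0$. The set ${\rm Adj}_2^c$ of \emph{adjacent} pairs consists of the data with $|[x_0;U_t]-[x_0';U_t']|_2\le c$. The mechanism~\eqref{mech} is \emph{$(\varepsilon,\delta)$-differentially private} for ${\rm Adj}_2^c$ at time $t$ if the outputs $Y_t,Y_t'$ of every adjacent pair satisfy
\begin{align}
\bP(Y_t+W_t\in\cS)-\e^\varepsilon\,\bP(Y_t'+W_t\in\cS)\le\delta\label{dp}
\end{align}
for every Borel set $\cS\subset\bR^{(t+1)q}$. \fin
\end{defn}

The following is~\cite[Theorem~2.6]{KC}. It is stated there for $\delta<1/2$, a restriction that the proof does not need.

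\begin{thm}\label{main}
Let $\varepsilon>0$, $0<\delta<1$, $\Sigma\succ0$, and $\cO_{\Sigma,t}:=M_t^\top\Sigma^{-1}M_t$. If
\begin{align}
\lambda_{\max}^{-1/2}(\cO_{\Sigma,t})\ge c\,\sR(\varepsilon,\delta),\label{gram}
\end{align}
where the left-hand side is $+\infty$ when $M_t=0$, then the mechanism~\eqref{mech} is $(\varepsilon,\delta)$-differentially private for ${\rm Adj}_2^c$ at time $t$.
\end{thm}

\begin{IEEEproof}
Fix an adjacent pair and a Borel set $\cS$, and let $d:=Y_t'-Y_t$. By~\eqref{gram}, $|d|_{\Sigma^{-1}}\le c\lambda_{\max}^{1/2}(\cO_{\Sigma,t})\le1/\sR$. The Cauchy--Schwarz inequality gives $\sR|a^\top d|\le|a|_\Sigma$ for every vector $a$, that is,
\begin{align}
\Sigma\succeq\sR^2dd^\top.\label{split}
\end{align}
Hence $W_t$ is distributed as $\tilde W+\xi d$, with independent $\tilde W\sim\cN(\mu,\Sigma-\sR^2dd^\top)$ and $\xi\sim\cN(0,\sR^2)$. The two published outputs are therefore distributed as
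\begin{align*}
Y_t+\tilde W+\xi d\quad\text{and}\quad Y_t+\tilde W+(\xi+1)d.
\end{align*}
Let $g$ be the density of $\xi$ and $f(s):=\bP(Y_t+\tilde W+sd\in\cS)\in[0,1]$. By independence, the left-hand side of~\eqref{dp} equals
\begin{align}
\int_{\bR}f(s)\bigl(g(s)-\e^\varepsilon g(s-1)\bigr)\,{\rm d}s.\label{line}
\end{align}
The integrand is at most $g(s)$. Since $g(s)/g(s-1)=\e^{(1/2-s)/\sR^2}$, it is non-positive for $s\ge\frac12-\varepsilon\sR^2$. By~\eqref{root}, the integral is thus at most
\begin{align*}
\bP\bigl(\xi<\tfrac12-\varepsilon\sR^2\bigr)=\bP\bigl(\xi/\sR<-\sQ^{-1}(\delta)\bigr)=\delta.
\end{align*}
\end{IEEEproof}

\subsection{Comparison with Existing Proofs}
The proof in~\cite{KC} refers to~\cite[Theorem~3]{NP} for its probabilistic part. Written out, it uses the same bound on $|d|_{\Sigma^{-1}}$ as above and the following steps:
\begin{enumerate}
\item expand the ratio of two densities on $\bR^{(t+1)q}$, and cut $\cS$ along a hyperplane that depends on the pair;
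\item change variables in the remaining multivariate integral;
\item find the distribution of the resulting linear statistic, which gives the error term $\sQ(\varepsilon z-1/(2z))$ with $z=1/|d|_{\Sigma^{-1}}$, provided that $d\ne0$;
\item show that this term is at most $\delta$ for all $z\ge\sR$.
\end{enumerate}
That argument is not long either, and the gain here lies in the steps that disappear. At the cost of the one-line inequality~\eqref{split} and the addition rule for Gaussian vectors, step 1) becomes a scalar comparison that is the same for all pairs, and steps 2) and 3) are not needed. Nor is step 4). A pair that is closer than the worst case only leaves more noise in $\tilde W$, and $\tilde W$ enters the estimate only through $0\le f\le1$. For the same reason, $d=0$ is not a separate case.

The rotation argument also arrives at a scalar problem. However, it first needs a whitening and an orthogonal change of coordinates, and the shift $|d|_{\Sigma^{-1}}$ in its scalar problem still depends on the pair, so that step 4) remains.

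\begin{rem}\label{singular}
After~\eqref{split}, the proof does not use the invertibility of $\Sigma$. Therefore, for any $\Sigma\succeq0$, the inequality~\eqref{dp} holds for each pair that satisfies~\eqref{split}. To check~\eqref{split} below, we use
\begin{align}
dd^\top\preceq c^2MM^\top\quad\text{if } d=Mh,\ |h|_2\le c,\label{outer}
\end{align}
which follows from $hh^\top\preceq c^2I$. \fin
\end{rem}

\subsection{Connection with the Exact Privacy Condition}
The last estimate in the proof discards the term $-\e^\varepsilon g(s-1)$. Keeping it gives a necessary and sufficient condition. If $g$ is the density of $\cN(0,\sigma^2)$, $\sigma>0$, then $g(s)-\e^\varepsilon g(s-1)$ is positive exactly for $s<\frac12-\varepsilon\sigma^2$, and its integral over this half-line is
\begin{align*}
\Delta(\sigma):=\sQ\Bigl(\varepsilon\sigma-\frac1{2\sigma}\Bigr)-\e^\varepsilon\sQ\Bigl(\varepsilon\sigma+\frac1{2\sigma}\Bigr).
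\end{align*}
The function $\Delta$ is continuous, tends to $1$ as $\sigma\to0$, and satisfies $\Delta(\sR)<\delta$ by~\eqref{root}. Hence there is a smallest $\sR_*>0$ with $\Delta(\sR_*)\le\delta$, and $\sR_*<\sR$.

\begin{cor}\label{exact}
Let $\varepsilon>0$, $0<\delta<1$, and $\Sigma\succeq0$. The mechanism~\eqref{mech} is $(\varepsilon,\delta)$-differentially private for ${\rm Adj}_2^c$ at time $t$ if and only if
\begin{align}
\Sigma\succeq c^2\sR_*^2M_tM_t^\top.\label{lmi}
\end{align}
\end{cor}

\begin{IEEEproof}
If~\eqref{lmi} holds, then $\Sigma\succeq\sR_*^2dd^\top$ for every adjacent pair by~\eqref{outer}. Splitting the noise with $\xi\sim\cN(0,\sR_*^2)$ gives~\eqref{line}, which is at most $\Delta(\sR_*)\le\delta$ because $0\le f\le1$.

If~\eqref{lmi} fails, there is a vector $a$, after scaling, with $c|M_t^\top a|_2=1$ and $\sigma:=(a^\top\Sigma a)^{1/2}<\sR_*$. The data $0$ and $c^2M_t^\top a$ are adjacent. Under them, $a^\top(Y_{w,t}-\mu)$ has the distributions $\cN(0,\sigma^2)$ and $\cN(1,\sigma^2)$, respectively. For $\cS=\{y:a^\top(y-\mu)<\frac12-\varepsilon\sigma^2\}$, the left-hand side of~\eqref{dp} is $\Delta(\sigma)$ if $\sigma>0$, and $1$ if $\sigma=0$. In both cases it exceeds $\delta$.
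\end{IEEEproof}

For $\Sigma\succ0$, the condition~\eqref{lmi} says that the spectral norm of $\Sigma^{-1/2}M_t$ is at most $1/(c\sR_*)$. This is~\eqref{gram} with $\sR_*$ in place of $\sR$.

\begin{rem}
Corollary~\ref{exact} is the calibration of~\cite[Theorem~8]{BW} in the present setting; compare~\cite[Theorem~1]{RWYS} for singular noise. The derivation above needs neither the monotonicity of $\Delta$, which is~\cite[Lemma~7]{BW}, nor the pseudo-inverse and separate rank condition of~\cite{RWYS}. \fin
\end{rem}

\subsection{Privacy Under Input Noise}
Noise injected into the initial state and input may produce an output without a density. In~\cite[Corollary~2.16]{KC}, this is handled by assuming strong input observability and adding dummy output noise. By Remark~\ref{singular}, neither is required.

\begin{cor}
Let $\varepsilon>0$, $0<\delta<1$, and $0\le T\le t$. Suppose that noise $V\sim\cN(\mu_1,\Sigma_1)$ with $\lambda_{\min}^{1/2}(\Sigma_1)\ge c\,\sR(\varepsilon,\delta)$ is added to $[x_0;U_T]$, and that an independent Gaussian noise, possibly zero, is added to the output. Then the published output satisfies~\eqref{dp} for every adjacent pair with $u(\tau)=u'(\tau)$, $T<\tau\le t$.
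\end{cor}

\begin{IEEEproof}
Let $M$ consist of the first $n+(T+1)m$ columns of $M_t$. The published output has the form~\eqref{mech} with $\Sigma\succeq M\Sigma_1M^\top\succeq c^2\sR^2MM^\top$. For the pairs in question, $d=Mh$ with $|h|_2\le c$. Thus~\eqref{outer} gives~\eqref{split}, and Remark~\ref{singular} applies.
\end{IEEEproof}

\section{Privacy of Dynamic Controllers}\label{s:control}
We finally turn to the tracking controllers of~\cite{KC}, which have the form
\begin{align}
\left\{\begin{array}{l}
\bar x_c(t+1)=\bar A_c\bar x_c(t)+\bar A_rx_r(t)-L_1e(t),\\
u_p(t)=G_1\bar x_c(t)+G_2x_r(t).
\end{array}\right.\label{controller}
\end{align}
The reference state $x_r$ is public. As in~\cite{KC}, the mechanism is the controller itself: its private data are $\bar x_c(0)$ and a given sequence of tracking errors $e(0),\dots,e(t)$, and it publishes $[u_p(0);\cdots;u_p(t)]+W_t$ with $W_t\sim\cN(\mu,\Sigma)$.

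\begin{cor}
Suppose that $\bar A_c$ is Schur stable and that the $H_\infty$-norm of~\eqref{controller} from $e$ to $u_p$ is at most $\gamma$. Let $\cO_\infty:=\sum_{k\ge0}(G_1\bar A_c^k)^\top G_1\bar A_c^k$, $\varepsilon>0$, and $0<\delta<1$. If
\begin{align}
\lambda_{\min}^{1/2}(\Sigma)\ge c\,\bigl(\lambda_{\max}(\cO_\infty)+\gamma^2\bigr)^{1/2}\,\sR(\varepsilon,\delta),\label{hinf}
\end{align}
then this mechanism is $(\varepsilon,\delta)$-differentially private for ${\rm Adj}_2^c$ at time $t$.
\end{cor}

\begin{IEEEproof}
The contribution of $x_r$ is a known offset, which we absorb into $\mu$. What remains is~\eqref{mech} for $(A,B,C,D)=(\bar A_c,-L_1,G_1,0)$. We have $O_t^\top O_t\preceq\cO_\infty$, and $N_t^\top N_t\preceq\gamma^2I$ because the $H_\infty$-norm is the $\ell_2$-gain. Hence
\begin{align*}
M_tM_t^\top=O_tO_t^\top+N_tN_t^\top\preceq\bigl(\lambda_{\max}(\cO_\infty)+\gamma^2\bigr)I.
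\end{align*}
Now~\eqref{outer} and~\eqref{hinf} give~\eqref{split}, and Remark~\ref{singular} applies.
\end{IEEEproof}

This contains~\cite[Theorem~3.12]{KC}, whose condition has $\lambda_{\max}^{1/2}(\cO_\infty)+\gamma$ in place of the square root in~\eqref{hinf} and therefore implies~\eqref{hinf}.

\section{Conclusion}\label{s:conclusion}
We have proved the finite-horizon Gramian condition of Kawano and Cao from three elementary facts: the Cauchy--Schwarz inequality, the addition rule for independent Gaussian vectors, and the formula for the ratio of two scalar Gaussian densities. The Gramian enters only to ensure that the noise contains a large enough component along the difference of any two adjacent outputs. The exact condition and the guarantees for input noise and stable controllers follow from the same splitting.

\end{document}
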